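\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}}
\def\real{\mathbb{R}}
\def\bs{\boldsymbol}
\def\mc{\mathcal}
\def\mr{\mathrm}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\ET}{\mathrm{ET}}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand\oprocend{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Majority Voting in Ideal Networks: A Jury Theorem for\\
Decision-Makers Who Withdraw When They Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether communication improves the majority vote of a group that faces a two alternative choice task. Evidence is aggregated by a coupled drift diffusion model with symmetric weights. Each member votes on reaching a common threshold, and then stops sampling and communicating. We prove that the vote tally determines the likelihood ratio of everything the group has observed, and that it is at least as informative as the tally of a non-communicating group with the same threshold. This holds for every group size, drift rate and threshold, and for all bounded nonnegative symmetric weights, even if they vary with time and with the evidence. Communication therefore never raises the error rate of the majority. It adds less than $0.28/\beta^2$ to the mean decision time per member, for drift rate $\beta$ and unit diffusion rate. For large thresholds, the majority attains the speed-accuracy tradeoff of a fusion center to first order on every fixed connected graph. On bounded-degree expanders it does so uniformly in the group size, whereas on large rings and grids its efficiency is one half. Finally, if members keep communicating after they vote, or if they vote at a fixed time, some connected networks reduce an almost infallible majority to nearly a coin toss.
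\end{abstract}

\section{Introduction}

Juries, teams of operators and sensor networks often exchange evidence before they vote. The exchange has two opposing effects. It makes each voter better informed, and it correlates the votes. Condorcet's jury theorem, the classical reason to trust a majority, rests on independence. It is therefore unclear whether a group that will decide by majority should communicate at all.

Two benchmarks frame this question~\cite{SHW}. The members of a \emph{Condorcet group} work alone and then vote. The members of an \emph{ideal group} pool all their evidence. Srivastava and Leonard~\cite{SL} introduced the \emph{ideal network}, in which evidence is shared only along the edges of a graph. They describe it by the coupled drift diffusion model (DDM) of~\cite{PSL}. They work in the \emph{free response} paradigm, in which a member decides when her evidence reaches a threshold, as opposed to the \emph{interrogation} paradigm, in which she decides at a prescribed time~\cite{Bogacz}. Their results concern the performance of single members at large thresholds, and assume that everyone keeps aggregating and communicating evidence after deciding.

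In this paper we study the decision of the group, and we drop this persistence assumption: a member who has voted withdraws. The graph then loses nodes at random times, and the evidence is no longer Gaussian. Nevertheless, the model admits an exact comparison. \emph{With withdrawal and a common threshold, the vote of every ideal network is at least as informative as that of the Condorcet group, and at most as informative as that of the ideal group.} Under persistence the first comparison can fail badly.

Sequential decisions in Condorcet groups are analyzed in~\cite{KM,DCB}. For consensus-based sequential tests, Sahu and Kar~\cite{SK} bound the ratio of the expected stopping time of each node to that of a fusion center. Li and Wang~\cite{LW} give conditions under which the difference stays bounded, on a fixed network, as the error rates vanish. For fixed observation times, Carpentiero \emph{et al.}~\cite{CSMS} identify a delay that no decentralized strategy can avoid. These works evaluate single nodes. For the majority, we obtain a comparison that is valid at every threshold, and an optimality result that is uniform in the size of the network.

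A second literature concerns juries with dependent votes. Ladha~\cite{Ladha} and Pivato~\cite{Pivato} prove jury theorems when correlations are weak enough, and Bauer and Haret~\cite{BH} treat large juries that disclose evidence in rounds. Interaction can lower the accuracy of the majority under majority dynamics~\cite{MNT} and in voter models~\cite{BdA}. Dietrich and Spiekermann~\cite{DS} find that sharing evidence often helps, and they trace the exceptions to evidence being counted too often. We know of no earlier model of averaging on a network in which communication has been shown never to harm the majority, for every graph and every finite group. The reason in our model is that evidence is conserved. Averaging moves evidence between members without copying it, and every voter leaves with the same amount.

Our proofs use several known ideas. Majority rule is optimal for independent, equally reliable votes~\cite{NP}. A threshold crossing communicates the exact value of a continuous log-likelihood ratio, as exploited by Fellouris and Moustakides~\cite{FM}. Our comparison varies two coordinates of a multi-affine function, following Hoeffding~\cite{Hoeffding}, and it resembles the comparison of symmetric exclusion with independent walks~\cite[Ch.~VIII]{Liggett}.

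This paper makes four contributions. The first three assume withdrawal, symmetric weights and a common threshold.

First, we show that the vote tally is a sufficient statistic for all the data the group has collected. An observer with access to every signal and every exchange cannot improve on the majority (Theorem~\ref{thm:sufficiency}).

Second, we prove our main result, a jury theorem for ideal networks (Theorem~\ref{thm:jury}). Prolonging communication never makes the tally less informative, whatever the prior and the loss function. In particular, the majority is at least as accurate as in the Condorcet group with the same threshold. The added mean decision time has a bound that depends only on the drift rate.

Third, we determine the efficiency of the majority, relative to a fusion center, at large thresholds. We compute it for every fixed graph (Theorem~\ref{thm:fixed}). It tends to one uniformly in the group size on bounded-degree expanders (Theorem~\ref{thm:expander}). It tends to one half on large bounded-degree graphs with a sparse bisection (Proposition~\ref{prop:bisection}).

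Fourth, we show that the jury theorem fails under persistence and under interrogation (Theorem~\ref{thm:persistent} and Proposition~\ref{prop:interrogation}).

Section~\ref{sec:models} describes the models, and Section~\ref{sec:jury} proves the jury theorem. Section~\ref{sec:structure} treats the role of the graph. Section~\ref{sec:other} contains the counterexamples, and Section~\ref{sec:conclusions} concludes.

\section{Group Decision-Making Models}\label{sec:models}

In this section we recall the two benchmark groups and the coupled DDM. We then define the model with withdrawal.

\subsection{The Condorcet group and the ideal group}

There are $n$ members and two equally likely hypotheses, $+$ and $-$, with laws $\prob_+$ and $\prob_-$. Under $\prob_\pm$, member $k$ observes
\[
\dd y_k(t)=\pm\beta\,\dd t+\dd W_k(t),\qquad y_k(0)=0,
\]
where $\beta>0$ and the $W_k$ are independent standard Wiener processes. We fix a threshold $\eta>0$ and write
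\[
\rho=e^{2\beta\eta}.
\]

In the Condorcet group, member $k$ votes $\pm1$ when $y_k$ first reaches $\pm\eta$. She errs with probability $1/(1+\rho)$, and her expected decision time is $(\eta/\beta)\tanh(\beta\eta)$~\cite{Bogacz}. In the ideal group, everyone applies this rule to $x_{\mr{cen}}=\frac1n\sum_k y_k$. The vote is then unanimous, with error rate $1/(1+\rho^n)$ and expected decision time $(\eta/\beta)\tanh(n\beta\eta)$. This is the sequential probability ratio test of a fusion center. Eliminating $\eta$ gives the optimal expected time at error rate $\alpha$:
\begin{equation}\label{eq:optimal}
\ET^*(\alpha)=\frac{1-2\alpha}{2n\beta^2}\log\frac{1-\alpha}{\alpha}.
\end{equation}

\subsection{The persistent coupled DDM}

Let $L$ be the Laplacian of an undirected graph with weights $a_{ij}=a_{ji}\ge0$. The model of~\cite{PSL,SL} is
\begin{equation}\label{eq:persistent}
\dd\bs x(t)=-L\bs x(t)\,\dd t+\dd\bs y(t),\qquad \bs x(0)=\bs 0.
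\end{equation}
Its solution splits as $x_k=x_{\mr{cen}}+\epsilon_k$. The processes $x_{\mr{cen}}$ and $\bs\epsilon$ are independent, because they are driven by orthogonal projections of the noise. On a connected graph, $\bs\epsilon$ is a centered, stable Ornstein-Uhlenbeck (O-U) process.

\subsection{The coupled DDM with withdrawal}

\begin{assumption}[\bit{Withdrawal}]\label{ass:withdrawal}
Member $k$ casts the vote $v_k=x_k(T_k)/\eta$ at the time $T_k=\inf\{t:|x_k(t)|=\eta\}$. From then on she neither samples nor communicates, and we set $x_k(t)=\eta v_k$. \oprocend
\end{assumption}

Let $\mc A(t)=\{k:t<T_k\}$ be the set of active members. For $k\in\mc A(t)$, the evidence obeys
\begin{equation}\label{eq:model}
\dd x_k=u_k\,\dd t+\dd y_k,\qquad
u_k(t)=\sum_{j\in\mc A(t)}a_{kj}(t)\big(x_j(t)-x_k(t)\big),\qquad x_k(0)=0.
\end{equation}
We put $u_k(t)=0$ for $k\notin\mc A(t)$.

The weights may be random and may react to the evidence. Let $\xi$ be an auxiliary random element, independent of the noise and with the same law under both hypotheses. The \emph{record} at time $t$ is $\mc F_t=\sigma(\xi,\bs x(s):s\le t)$.

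\begin{definition}[\bit{Protocol}]
A protocol specifies bounded weights $a_{ij}(t)=a_{ji}(t)\ge0$ as progressively measurable functions of the record. The same functions are used under both hypotheses. A \emph{fixed graph} is a protocol with constant deterministic weights.
\end{definition}

Randomly failing links, bounded confidence with a common radius, and a moderator who sees all the evidence and chooses who talks to whom are examples. By~\eqref{eq:model}, the record determines every signal sampled so far.

The drifts in~\eqref{eq:model} are bounded, so Girsanov's theorem gives a solution that is unique in law. Specifically, let $\prob_0$ be the law under which the $x_k$ are standard Wiener processes stopped at $\pm\eta$, independent of each other and of $\xi$. Then
\begin{equation}\label{eq:girsanov}
\frac{\dd\prob_\pm}{\dd\prob_0}\Big|_{\mc F_t}
=\exp\sum_{k=1}^n\Big(\int_0^{t\wedge T_k}(u_k\pm\beta)\,\dd x_k-\frac12\int_0^{t\wedge T_k}(u_k\pm\beta)^2\,\dd s\Big).
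\end{equation}

The \emph{tally} is $V=\sum_kv_k$. The majority selects the sign of $V$, and a fair coin breaks ties. We write $\ER$ for the error rate of the majority, $\ER_k$ for that of member $k$, and $\ET$ for the expectation of $\frac1n\sum_kT_k$. All three are averaged over the two hypotheses. For a fixed graph, each takes the same value under both, by symmetry. Note that $\ET$ is the mean decision time per member, and not the time of the last vote. The superscripts $\mr{con}$ and $\mr{id}$ refer to the Condorcet group and the ideal group with the same $n$, $\beta$ and $\eta$.

\section{A Jury Theorem for Ideal Networks}\label{sec:jury}

In this section we first show that voting loses no information. We then compare an arbitrary protocol with the two benchmark groups. Assumption~\ref{ass:withdrawal} is in force here and in Section~\ref{sec:structure}.

\subsection{Sufficiency of the tally}

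Symmetry of the weights gives $\sum_ku_k=0$. Hence the total evidence, including that held by members who have withdrawn, satisfies
\begin{equation}\label{eq:conservation}
S(t):=\sum_{k=1}^nx_k(t)=\sum_{k=1}^ny_k(t\wedge T_k).
\end{equation}

\begin{theorem}[\bit{Sufficiency of the tally}]\label{thm:sufficiency}
Consider the model with withdrawal~\eqref{eq:model} under any protocol. Then
\begin{enumerate}
\item every member votes almost surely, and $\beta\sum_k\expt_\pm[T_k]=\pm\eta\,\expt_\pm[V]$;
\item the likelihood ratio $\dd\prob_-/\dd\prob_+$ equals $e^{-2\beta S(t)}$ on $\mc F_t$, and it equals
\[
R:=\rho^{-V}
\]
on the complete record $\mc F_\infty$;
\item $\ER=\frac12\expt_+[\min\{1,R\}]$, and no decision rule based on the complete record has a smaller error rate.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Optional stopping in~\eqref{eq:conservation} gives $\beta\sum_k\expt_\pm[t\wedge T_k]=\pm\expt_\pm[S(t)]\le n\eta$. Thus each $T_k$ is integrable and $S(t)\to\eta V$. Letting $t\to\infty$ proves the first statement.

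By~\eqref{eq:girsanov}, the logarithm of $\dd\prob_-/\dd\prob_+$ on $\mc F_t$ is
\[
-2\beta\sum_kx_k(t)+2\beta\int_0^t\sum_ku_k\,\dd s=-2\beta S(t).
\]
The likelihood ratio is therefore a bounded $\prob_+$-martingale, and its limit $R$ is the likelihood ratio on $\mc F_\infty$.

Finally, consider a rule that selects $-$ with conditional probability $\psi$ given the record. Its error rate is $\frac12\expt_+[\psi+(1-\psi)R]$. The integrand is minimized by $\psi=1$ when $R>1$ and by $\psi=0$ when $R<1$, which is the majority rule.
\end{IEEEproof}

\subsection{Comparison with the Condorcet group and the ideal group}

For any prior and loss function, the least Bayes risk attainable from the tally is the $\prob_+$-expectation of a concave function of $R$. Accordingly, one tally is at least as \emph{informative} as another, in the sense of Blackwell~\cite{Blackwell}, if it gives at least as large a value of $\expt_+[\phi(R)]$ for every convex $\phi$.

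Given a protocol and a stopping time $\tau\in[0,\infty]$ of the record, consider the protocol with weights $a_{ij}(t)\bs1\{t<\tau\}$, in which communication ends at time $\tau$. Let $R^\tau$ be its final likelihood ratio. Thus $R^0$ has the law of $R^{\mr{con}}$, and $R^\infty=R$.

\begin{theorem}[\bit{Jury theorem for ideal networks}]\label{thm:jury}
Consider the model with withdrawal~\eqref{eq:model} for any $n\ge1$, $\beta>0$, $\eta>0$ and any protocol. For every convex $\phi:(0,\infty)\to\real$,
\begin{equation}\label{eq:sandwich}
\expt_+[\phi(R^{\mr{con}})]\le\expt_+[\phi(R)]\le\expt_+[\phi(R^{\mr{id}})].
\end{equation}
Moreover, $\expt_+[\phi(R^\tau)]\le\expt_+[\phi(R^{\tau'})]$ for all stopping times $\tau\le\tau'$.
\end{theorem}

\begin{IEEEproof}
We compute the value of ending all communication in a given state, and show that every exchange of evidence increases it. For $\bs\zeta\in[\rho^{-1},\rho]^n$, let $Z_1,\dots,Z_n$ be independent variables with values in $\{\rho^{-1},\rho\}$ and means $\zeta_1,\dots,\zeta_n$. Define
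\[
F(\bs\zeta)=\expt[\phi(Z_1\cdots Z_n)].
\]
This is a symmetric polynomial that is affine in each variable. For any pair $i\ne j$ we can therefore write
\[
F=c_0+c_1(\zeta_i+\zeta_j)+c_2\zeta_i\zeta_j,
\]
where the coefficients depend on the pair and on the remaining variables.

We claim that $c_1\le0$. Let $\Pi=\prod_{l\ne i,j}Z_l$ and $g(z)=\expt[\phi(z\Pi)]$, so that $g$ is convex. Evaluating $F$ at the extreme values of $\zeta_i$ and $\zeta_j$ gives
\[
g(\rho^{\pm2})=c_0+2c_1\rho^{\pm1}+c_2\rho^{\pm2},\qquad
g(1)=c_0+c_1(\rho+\rho^{-1})+c_2 .
\]
With $w=1/(1+\rho^2)$ we have $w\rho^2+(1-w)\rho^{-2}=1$. Convexity yields
\begin{equation}\label{eq:gap}
0\le w\,g(\rho^2)+(1-w)\,g(\rho^{-2})-g(1)=-c_1\frac{(\rho^2-1)^2}{\rho(1+\rho^2)},
\end{equation}
which proves the claim. Writing $b_{ij}=-c_1\ge0$, we obtain
\begin{equation}\label{eq:schur}
\zeta_i\partial_iF-\zeta_j\partial_jF=b_{ij}(\zeta_j-\zeta_i).
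\end{equation}

Now set $\zeta_k(t)=e^{-2\beta x_k(t)}$. Under $\prob_+$, It\^o's formula gives
\[
\dd\zeta_k=-2\beta\zeta_k\,(u_k\,\dd t+\dd W_k)\quad\text{for }t<T_k,
\]
and $\zeta_k$ is constant afterwards. The It\^o correction in $\dd F(\bs\zeta)$ vanishes, because $\partial_k^2F=0$ and the $W_k$ are independent. Grouping the drift terms by pairs and using~\eqref{eq:schur}, we find
\begin{equation}\label{eq:drift}
\dd F(\bs\zeta)=\dd M+2\beta\sum_{\substack{i<j\\ i,j\in\mc A(t)}}a_{ij}\,b_{ij}\,(x_i-x_j)(\zeta_j-\zeta_i)\,\dd t,
\end{equation}
where $M$ is a martingale. Every summand is nonnegative, since $x\mapsto e^{-2\beta x}$ is decreasing. Hence $F(\bs\zeta(t))$ is a bounded submartingale. Once everyone has voted, each $Z_k$ is deterministic, so the limit of this submartingale is $\phi(R)$.

If communication ends at $\tau$, the law of the record up to $\tau$ is unchanged, and the drift in~\eqref{eq:drift} vanishes after $\tau$. Therefore $\expt_+[\phi(R^\tau)]=\expt_+[F(\bs\zeta(\tau))]$. Optional sampling gives the monotonicity in $\tau$. The choice $\tau=0$, $\tau'=\infty$ gives the first inequality in~\eqref{eq:sandwich}.

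For the second inequality, $R$ lies in $[\rho^{-n},\rho^n]$ and has mean one. The variable $R^{\mr{id}}$ also has mean one, and takes only the two endpoint values. Bounding $\phi$ by its chord completes the proof.
\end{IEEEproof}

\begin{corollary}[\bit{Error rates and decision times}]\label{cor:performance}
For the model with withdrawal under any protocol,
\begin{enumerate}
\item the error rate of the majority satisfies
\[
\frac1{1+\rho^n}\le\ER\le\ER^{\mr{con}}\le\frac1{2\cosh^n(\beta\eta)},
\]
and $\ER<\ER^{\mr{con}}$ for every fixed graph with at least one edge;
\item the mean decision time satisfies
\[
\frac\eta\beta\tanh(\beta\eta)=\ET^{\mr{con}}\le\ET\le\frac\eta\beta\tanh(n\beta\eta)<\ET^{\mr{con}}+\frac{0.28}{\beta^2};
\]
\item $\frac1n\sum_k\ER_k\le1/(1+\rho)$, and $\prob_+(V=n)\ge\big(\rho/(1+\rho)\big)^n$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For the first statement take $\phi(r)=-\min\{1,r\}$ in~\eqref{eq:sandwich}. The explicit bound follows from $\min\{1,r\}\le\sqrt r$ and the independence of the Condorcet votes.

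For strictness, let $\{i,j\}$ be an edge. Before the first vote, $\Pi$ lies in $\{\rho^{-1},1,\rho\}$ with positive probability. The kink of $\phi$ is then interior to $[\rho^{-2}\Pi,\rho^2\Pi]$, so~\eqref{eq:gap} is strict and $b_{ij}>0$. The difference $x_i-x_j$ is not identically zero on this time interval, since it has positive quadratic variation. The drift in~\eqref{eq:drift} thus has a positive integral.

By Theorem~\ref{thm:sufficiency},
\[
\ET=\frac{\eta}{2n\beta}\big(\expt_+[V]-\expt_-[V]\big)
=\frac{\expt_+[(R-1)\log R]}{4n\beta^2}
=\frac\eta\beta\Big(1-\frac2n\sum_k\ER_k\Big).
\]
The function $(r-1)\log r$ is convex, and $\max_{z>0}z(1-\tanh z)<0.28$. This gives the second statement and the bound on $\sum_k\ER_k$. The bound on $\prob_+(V=n)$ is~\eqref{eq:sandwich} with $\phi(r)=\max\{\rho^{2-n}-r,0\}$.
\end{IEEEproof}

\begin{remark}[\bit{The cost in time}]
The comparison is made at equal thresholds, and a communicating group may sample for longer. When $\beta\eta$ is small, the added time can be much larger than $\ET^{\mr{con}}$. This time is not wasted. By Theorem~\ref{thm:sufficiency}, the Kullback-Leibler divergence between the laws of $V$ under $\prob_+$ and $\prob_-$ is $2\beta^2\sum_k\expt_+[T_k]$, which is the full information content of the sampled signals. \oprocend
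\end{remark}

\begin{remark}[\bit{Unequal competence}]
Suppose that the signal of member $k$ has drift $\pm\beta s_k$, with $s_k>0$, and that she weights it by $s_k$. Then $\dd y_k=\pm\beta s_k^2\,\dd t+s_k\,\dd W_k$. The likelihood ratio is still $e^{-2\beta S(t)}$, and the drift in~\eqref{eq:drift} is unchanged. Hence the unweighted majority remains optimal, and the first inequality in~\eqref{eq:sandwich} continues to hold. \oprocend
\end{remark}

\section{Network Structure and the Speed-Accuracy Tradeoff}\label{sec:structure}

In this section we locate a fixed graph between the two benchmarks. We measure the speed-accuracy tradeoff by the \emph{efficiency}
\[
\mr{Eff}=\ET^*(\ER)/\ET,
\]
where $\ET^*$ is the optimal time~\eqref{eq:optimal}. By Corollary~\ref{cor:performance}, as $\eta\to\infty$ with $\beta$ fixed,
\begin{equation}\label{eq:efficiency}
\mr{Eff}=(1+o(1))\,\frac{\log(1/\ER)}{2n\beta\eta},
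\end{equation}
uniformly in $n$ and in the graph.

Both upper bounds on $\ER$ below use Theorem~\ref{thm:sufficiency} in the same way. It is enough to exhibit \emph{some} accurate rule based on the record, because the majority is at least as accurate.

\subsection{Groups of fixed size}

\begin{theorem}[\bit{Efficiency on a fixed graph}]\label{thm:fixed}
Consider the model with withdrawal on a fixed graph whose connected components have sizes $n_1,\dots,n_r$. Let
\[
\Delta=\min_{\bs s\in\{-1,1\}^r}\Big|\sum_is_in_i\Big|.
\]
There is a constant $C$, depending only on the graph and on $\beta$, such that for all $\eta>0$,
\[
2^{-n-1}e^{-\beta\eta(n+\Delta)}\le\ER\le Ce^{-\beta\eta(n+\Delta)}.
\]
Consequently, $\mr{Eff}\to(n+\Delta)/(2n)$ as $\eta\to\infty$. The limit equals one exactly when the graph is connected.
\end{theorem}

\begin{IEEEproof}
The components evolve independently. By Corollary~\ref{cor:performance}, component $i$ is unanimously right with probability at least $2^{-n_i}$. By symmetry and Theorem~\ref{thm:sufficiency}, it is unanimously wrong with probability at least $(2\rho)^{-n_i}$. Choose components of total size $(n+\Delta)/2$. If they are unanimously wrong, the majority errs with conditional probability at least $1/2$. This gives the lower bound.

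For the upper bound we work under $\prob_+$. We claim that, in a component of size $m$, the first vote is wrong with probability at most $Ce^{-\theta\eta}$, where $\theta=2m\beta$. Until that vote the component follows~\eqref{eq:persistent}. Write the solution of~\eqref{eq:persistent} on the component as $Y+\epsilon_k$, where $Y$ is the average signal. For integers $j\ge0$, set
\[
M_j=\sup_{j\le t\le j+1}\big(|Y(t)-Y(j)|+\|\bs\epsilon(t)\|_\infty\big).
\]
A wrong first vote requires $Y(j)\le M_j-\eta$ for some $j$. Each $M_j$ is independent of $Y(j)$. Since $\bs\epsilon$ is a stable O-U process, all the $M_j$ are stochastically dominated by one variable $M_*$ with a Gaussian tail.

For every $z\in\real$, reflecting the Gaussian density of $Y(j)$ gives
\[
\sum_{j\ge0}\prob_+(Y(j)\le-z)=\sum_{j\ge0}\expt_+\big[e^{-\theta Y(j)};Y(j)\ge z\big]\le Ce^{-\theta z}.
\]
The inequality holds because the expected number of visits of a transient random walk to a unit interval is uniformly bounded. The probability of a wrong first vote is therefore at most $Ce^{-\theta\eta}\expt[e^{\theta M_*}]$, as claimed.

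Now consider the rule that takes the first vote in each component and gives it weight $n_i$. It can err only if the components with a wrong first vote have total size at least $n/2$, and hence at least $(n+\Delta)/2$. Independence and a union bound over sets of components show that its error rate is at most $Ce^{-\beta\eta(n+\Delta)}$. Theorem~\ref{thm:sufficiency} transfers this bound to the majority.
\end{IEEEproof}

For the Condorcet group $\Delta\le1$, so its limiting efficiency is about one half. Connecting its members nearly halves the time needed for a very reliable verdict. However, the constant in Theorem~\ref{thm:fixed} depends on the graph, and we shall see that connectivity is not enough in large groups.

\subsection{Large groups on expanders}

Suppose that the weighted degrees $\sum_ja_{kj}$ are at most $\bar d$. The drift of an active member is then at most $\beta+2\eta\bar d$ in absolute value. Her own error rate is therefore bounded below by a positive constant that does not depend on $n$. The majority nevertheless attains the error exponent of the fusion center if the second smallest Laplacian eigenvalue $\lambda_2$ is bounded away from zero.

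\begin{theorem}[\bit{Uniform efficiency on expanders}]\label{thm:expander}
For all $\beta,\bar d,\lambda>0$ there is a constant $C$ with the following property. On every fixed graph with weighted degrees at most $\bar d$ and $\lambda_2\ge\lambda$, the model with withdrawal satisfies
\[
\ER\le\exp\big(-2n\beta\eta\,(1-C\eta^{-1/12})\big)\qquad\text{for all }\eta>0.
\]
In particular, $\mr{Eff}\to1$ as $\eta\to\infty$, uniformly over all such graphs of all sizes.
\end{theorem}

The difficulty is that withdrawals destroy expansion, and eventually connectivity. We first establish estimates that survive the removal of nodes. In this subsection $c$ and $C$ denote positive constants that depend only on $\beta$, $\bar d$ and $\lambda$, and we take $\eta\ge1$.

Let $t_*=12\eta/\beta$, $J=\lceil\sqrt\eta\,\rceil$ and $h=t_*/J$. The \emph{grid times} are $t_j=jh$ for $0\le j\le J$. Let $\omega_{kj}$ be the range (maximum minus minimum) of $x_k$ on $[t_{j-1},t_j]$, and let $q_k=\sum_{j=1}^J\omega_{kj}^2$. Let $L_t$ be the Laplacian formed from the edges within $\mc A(t)$, and let $\mc E(t)=\bs x(t)^\top L_t\bs x(t)$.

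\begin{lemma}[\bit{Regularity of the evidence}]\label{lem:regularity}
With $\prob_+$-probability at least $1-3e^{-2n\beta\eta}$,
\begin{enumerate}
\item at least $n/2$ members have voted by time $t_*$;
\item $\mc E(t)\le Cn\eta$ for all $t\le t_*$;
\item $\sum_kq_k\le Cn\eta^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\Theta=\sum_k(t_*\wedge T_k)$. By~\eqref{eq:conservation}, the variable $\exp(-\beta S(t_*)+\beta^2\Theta/2)$ is the value of an exponential martingale with mean one. Hence $\expt_+[e^{\beta^2\Theta/2}]\le e^{n\beta\eta}$. If the first statement fails, then $\Theta\ge6n\eta/\beta$. By Markov's inequality this has probability at most $e^{-2n\beta\eta}$.

Next let $N(t)=\int_0^t(L_s\bs x)^\top\dd\bs W$, with quadratic variation $I(t)=\int_0^t\|L_s\bs x\|^2\dd s$. Between votes,
\[
\dd\mc E=\big(\operatorname{tr}L_t-2\|L_t\bs x\|^2\big)\dd t+2\,\dd N.
\]
A vote deletes edges, and so it cannot increase $\mc E$. Thus $\mc E(t)+2I(t)\le n\bar d\,t+2N(t)$. By the exponential martingale inequality, $N(t)\le I(t)/2+2n\beta\eta$ for all $t$, outside an event of probability at most $e^{-2n\beta\eta}$. In that case $\mc E(t)+I(t)\le Cn\eta$ for $t\le t_*$, which gives the second statement.

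Finally, write the range of $W_k$ on $[t_{j-1},t_j]$ as $\sqrt h\,G_{kj}$. Equation~\eqref{eq:model} and the Cauchy-Schwarz inequality give
\[
\sum_kq_k\le3nJ\beta^2h^2+3h\,I(t_*)+3h\sum_{k,j}G_{kj}^2 .
\]
The $G_{kj}$ are independent copies of the range of a Wiener process on $[0,1]$, so $\expt[e^{cG_{kj}^2}]<\infty$ for small $c$. By Chernoff's bound, $\sum_{k,j}G_{kj}^2\le Cn\eta$ outside an event of probability at most $e^{-2n\beta\eta}$. Since $h\le C\sqrt\eta$, the third statement follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:expander}]
Let $\varepsilon=K\eta^{-1/12}$, where the constant $K\ge1$ is chosen below. The constants $c$ and $C$ that appear before this choice do not depend on $K$. We may assume that $\eta$ is large, and in particular that $\varepsilon<1/6$. For bounded $\eta$ the asserted bound is trivial once its constant is large enough.

We show that, on the event of Lemma~\ref{lem:regularity},
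\begin{equation}\label{eq:reach}
\sup_t|S(t)|\ge(1-6\varepsilon)n\eta .
\end{equation}
To use the expansion of the original graph, we fade out the evidence of each member as she approaches a threshold. Define
\[
r_k(t)=\max_{s\le t}|x_k(s)|,\qquad
z_k(t)=x_k(t)\min\Big\{1,\frac{\eta-r_k(t)}{\varepsilon\eta}\Big\}.
\]

We first show that the $z_k$ stay close to their average $\bar z$. For an edge $\{i,k\}$, let $\Gamma_{ik}$ be the maximum of $|x_i-x_k|$ on $[0,t_*\wedge T_i\wedge T_k]$. Then
\begin{equation}\label{eq:edge}
|z_i(t)-z_k(t)|\le2\Gamma_{ik}/\varepsilon\qquad\text{for all }t\le t_*.
\end{equation}
Indeed, suppose that $T_i\le T_k$. For $t\le T_i$, both $|x_i-x_k|$ and $|r_i-r_k|$ are at most $\Gamma_{ik}$, which gives~\eqref{eq:edge}. For $t>T_i$ we have $z_i(t)=0$ and $r_k(t)\ge\eta-\Gamma_{ik}$, so that $|z_k(t)|\le\Gamma_{ik}/\varepsilon$.

Comparing each time with the preceding grid time gives
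\[
\Gamma_{ik}^2\le3\Big(q_i+q_k+\sum_{j:\ i,k\in\mc A(t_j)}\big(x_i(t_j)-x_k(t_j)\big)^2\Big).
\]
By Lemma~\ref{lem:regularity}, it follows that
\[
\sum_{i<k}a_{ik}\Gamma_{ik}^2\le3\bar d\sum_kq_k+3\sum_{j=0}^J\mc E(t_j)\le Cn\eta^{3/2}.
\]
Combining this with~\eqref{eq:edge} and the spectral gap, we obtain, for $t\le t_*$,
\begin{equation}\label{eq:variance}
\sum_k\big(z_k(t)-\bar z(t)\big)^2\le\frac{\bs z(t)^\top L\bs z(t)}{\lambda}\le\frac{Cn\eta^{3/2}}{\varepsilon^2}.
\end{equation}

We next find a time at which many $z_k$ are near the same threshold. By Lemma~\ref{lem:regularity}, at least $n/4$ members both vote by time $t_*$ and have $q_k\le C\eta^{3/2}$. For such a member, let $\tau_2$ be the first time at which $|x_k|=(1-\varepsilon)\eta$. Let $\tau_1$ be the last earlier time at which $|x_k|=(1-2\varepsilon)\eta$. On $[\tau_1,\tau_2]$ we have $|z_k|=|x_k|\ge(1-2\varepsilon)\eta$.

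If this interval contains $\nu$ grid times, it is covered by at most $\nu+1$ grid intervals. The Cauchy-Schwarz inequality then gives $\varepsilon^2\eta^2\le(\nu+1)q_k$. Since $\varepsilon^2\sqrt\eta\ge\eta^{1/3}$ is large, we get $\nu\ge c\,\varepsilon^2(J+1)$. Averaging over grid times, we find a grid time $t$ and a sign $\sigma\in\{-1,1\}$ such that
\[
\sigma z_k(t)\ge(1-2\varepsilon)\eta\quad\text{for at least }c\,\varepsilon^2n\text{ members}.
\]

If $\sigma\bar z(t)<(1-3\varepsilon)\eta$, the left side of~\eqref{eq:variance} is at least $c\,\varepsilon^4n\eta^2$, which forces $K^6\le C/c$. We choose $K$ so that $K^6>C/c$, and conclude that $\sigma\bar z(t)\ge(1-3\varepsilon)\eta$. Considering the two possible signs of $\sigma x_k$ shows that $\eta-\sigma x_k\le2(\eta-\sigma z_k)$. Summing over $k$ proves~\eqref{eq:reach}.

To finish, let $\ell=(1-6\varepsilon)n\eta$. Consider the rule that selects the sign of $S$ when $|S|$ first reaches $\ell$, and tosses a coin if this never happens. Since $e^{-2\beta S}$ is a $\prob_+$-martingale, $S$ reaches $-\ell$ with probability at most $e^{-2\beta\ell}$. The error rate of the rule is thus at most $e^{-2\beta\ell}+3e^{-2n\beta\eta}\le4e^{-2\beta\ell}$. Theorem~\ref{thm:sufficiency} gives the same bound for $\ER$, and the factor $4$ is absorbed into the constant. The claim about $\mr{Eff}$ follows from~\eqref{eq:efficiency} and $\ER\ge1/(1+\rho^n)$.
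\end{IEEEproof}

\subsection{Large groups with a sparse bisection}

Some condition on the cuts of the graph is necessary in Theorem~\ref{thm:expander}. The next result applies to rings and to cubic grids of any fixed dimension.

\begin{proposition}[\bit{Efficiency with a sparse bisection}]\label{prop:bisection}
Consider the model with withdrawal on a sequence of fixed graphs with $n\to\infty$ and weighted degrees at most $\bar d$. Suppose that each graph has a set $\mc U$ of $\lceil n/2\rceil$ nodes, and that the edges leaving $\mc U$ have total weight $o(n)$. Fix $\beta$ and $\eta$ with $\gamma:=e^{-\beta\eta}<1/2$. Then
\[
\log\cosh(\beta\eta)\le\frac1n\log\frac1\ER\le\beta\eta\Big(\frac1{1-2\gamma}+2\gamma\Big)+o(1).
\]
Hence the upper and lower limits of $\mr{Eff}$ as $n\to\infty$ both tend to $1/2$ as $\eta\to\infty$.
\end{proposition}

\begin{IEEEproof}
The lower bound follows from Corollary~\ref{cor:performance}. For the upper bound, let $\mathbb Q$ be the law of $\bs x$ when the edges leaving $\mc U$ are deleted, the signals in $\mc U$ have drift $-\beta$, and the other signals have drift $\beta$.

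The tally is at most twice the number of positive votes in $\mc U$. By Corollary~\ref{cor:performance}, this number has $\mathbb Q$-mean at most $n\gamma^2$. The event $H=\{V\le\gamma n\}$ therefore satisfies $\mathbb Q(H)\ge1-2\gamma$.

Let $w_k\le\bar d$ be the deleted weight at node $k$. The drifts of an active member $k$ under $\mathbb Q$ and $\prob_+$ differ by at most $2\beta\bs1\{k\in\mc U\}+2\eta w_k$. Her drift is bounded, so in each unit of time she votes with conditional probability bounded below. Thus $\expt_{\mathbb Q}[T_k]$ is bounded uniformly in $k$ and $n$. By Girsanov's theorem and Theorem~\ref{thm:sufficiency},
\[
\mr{KL}(\mathbb Q\,\|\,\prob_+)\le2\beta^2\sum_{k\in\mc U}\expt_{\mathbb Q}[T_k]+O\Big(\sum_kw_k\Big)\le n\beta\eta+o(n).
\]
The data processing inequality gives $\mathbb Q(H)\log(1/\prob_+(H))\le\mr{KL}(\mathbb Q\,\|\,\prob_+)+\log2$. Theorem~\ref{thm:sufficiency} gives $\ER\ge\frac12e^{-2\beta\eta\gamma n}\,\prob_+(H)$. Together these bounds prove the proposition.
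\end{IEEEproof}

\section{Comparison with Other Decision-Making Paradigms}\label{sec:other}

In this section we return to the persistent dynamics~\eqref{eq:persistent}. We show that the jury theorem fails for them, in both the free response and the interrogation paradigm. By symmetry, we may compute all error rates under $\prob_+$.

\subsection{Free response with persistent evidence aggregation}

In the model of~\cite{SL}, member $k$ votes when the solution of~\eqref{eq:persistent} first satisfies $|x_k|=\eta$, and the dynamics continue unchanged. The evidence behind her vote stays in the network and can support further votes.

\begin{theorem}[\bit{Failure under persistence}]\label{thm:persistent}
Let $\eta=1$. For every $\delta>0$ there are a drift rate $\beta$ and a connected weighted graph such that
\begin{enumerate}
\item the majority has error rate below $\delta$ in the Condorcet group, and also on this graph with withdrawal;
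\item the majority has error rate above $\frac12-\delta$ on this graph with persistence.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix $b>1$ and put $\gamma=b^{-2}$. Take a clique of $m$ members with edge weights $\kappa/m$, together with $\lfloor m^2/(2b)\rfloor$ isolated members. Set
\[
\kappa=\frac{\log m}{(1-\gamma)^2},\qquad\beta=\frac bm,
\]
and let $m\to\infty$. Then $n\beta^2\to b/2$. By Corollary~\ref{cor:performance}, the error rates in the first statement are at most $\frac12e^{-b/4}+o(1)$, for any graph on these members.

With persistence, the evidence in the clique is $x_k=Y+\epsilon_k$. The process $X(s)=Y(ms)$ is a Wiener process with drift $b$. Each $\epsilon_k$ is independent of $X$, and is an O-U process with rate $\kappa$ and stationary variance $(1-1/m)/(2\kappa)$.

The maximum over $[0,t]$ of a stationary O-U process with unit rate and unit variance, divided by $\sqrt{2\log t}$, tends to one in probability~\cite[Ch.~12]{LLR}. Starting $\epsilon_k$ at zero, and not in its stationary law, changes it uniformly by a quantity that tends to zero in probability. Hence, for fixed $0\le s_1<s_2$ and either sign,
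\begin{equation}\label{eq:ou-max}
\max_{ms_1\le t\le ms_2}\pm\epsilon_k(t)\to1-\gamma\quad\text{in probability}.
\end{equation}

Let $\sigma$ be the sign of $X$ when it first leaves $(-\gamma,\gamma)$. Almost surely there are $s_1<s_2$ such that $\sigma X>\gamma$ on $[s_1,s_2]$ and $\sigma X>-\gamma$ on $[0,s_2]$. Condition on $X$ and apply~\eqref{eq:ou-max}. With probability tending to one, $\sigma x_k$ stays above $-1$ on $[0,ms_2]$ and reaches $1$ in that interval. Thus $\prob_+(v_k=\sigma)\to1$. The members of the clique are exchangeable, so its tally is $m(\sigma+o(1))$ in probability. Moreover, $\prob_+(\sigma=-1)=1/(1+e^{2b\gamma})$.

The tally of the isolated members has mean at most $m/2$ and variance at most $m^2/(2b)$. By Chebyshev's inequality, it exceeds $3m/4$ with probability at most $8/b$. The majority therefore errs with probability at least
\[
\frac1{1+e^{2/b}}-\frac8b-o(1).
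\]
Both statements hold if we choose $b$, and then $m$, large enough.

It remains to connect the graph. Add a spanning tree with weights $w$. As $w\to0$, the solution of~\eqref{eq:persistent} converges uniformly on bounded time intervals. Almost surely, each limiting path reaches a threshold and crosses it immediately. Hence the votes converge almost surely, and the second statement holds for small $w>0$.
\end{IEEEproof}

The clique in this example votes almost unanimously once its total evidence reaches $\pm\gamma m$, yet it casts $m$ votes. Its evidence is overweighted by the factor $1/\gamma$. The gap $1-\gamma$ is an instance of the threshold correction observed numerically in~\cite{SL}. Under withdrawal, the conservation law~\eqref{eq:conservation} rules out such overweighting.

\subsection{Interrogation}

Suppose now that every member votes for the sign of $x_k(1)$. The error rate of the Condorcet majority then tends to zero whenever $n\to\infty$ and $n\beta^2\to\infty$. On the worst networks, the drift rate must be large compared with $n^{-1/3}$, in place of $n^{-1/2}$.

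\begin{proposition}[\bit{Failure under interrogation}]\label{prop:interrogation}
Consider~\eqref{eq:persistent} with interrogation at time one and $\beta\le1$. Then
\begin{enumerate}
\item if $n\to\infty$ and $n\beta^3\to0$, there are connected weighted graphs on which the majority has error rate at least $\frac12-o(1)$;
\item on every graph, the majority has error rate at most $24/(n\beta^3)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Take a clique of $m=\lceil n^{2/3}\rceil$ members with edge weights $m$, and leave the others isolated. In the clique, $\epsilon_k(1)$ has variance at most $1/(2m^2)$, while the average signal $Y(1)$ has variance $1/m$. The tally of the clique is therefore $m(\operatorname{sign}Y(1)+o(1))$ in probability. Since $\beta\sqrt m\to0$, this sign is wrong with probability tending to $1/2$. The other votes sum to $O(n\beta+\sqrt n)=o(m)$ in probability. Adding a spanning tree with small weights proves the first statement.

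For the second, write $x_k(1)=\beta+N_k$. The vector $\bs N$ is centered Gaussian, with covariance $\int_0^1e^{-2Ls}\dd s$ bounded by the identity. Let $\psi$ be zero below $-\beta$, one above $-\beta/2$, and linear in between. The number of correct votes is at least $G=\sum_k\psi(N_k)$. Set
\[
g=\sum_k\prob(-\beta/2\le N_k\le0)\ge n\beta/6 .
\]
Then $\expt[G]\ge n/2+g$. The Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}(G)\le\frac4{\beta^2}\sum_k\prob(-\beta\le N_k\le-\beta/2)\le\frac{4g}{\beta^2}.
\]
By Chebyshev's inequality, $\prob(G\le n/2)\le4/(\beta^2g)\le24/(n\beta^3)$.
\end{IEEEproof}

\section{Conclusions and Future Directions}\label{sec:conclusions}

We studied the majority vote of an ideal network with symmetric weights, whose members share a threshold and withdraw when they vote. The tally retains all the information that the group has collected. For every protocol, it lies between the tallies of the Condorcet group and the ideal group in Blackwell's order. At large thresholds, the majority is fully efficient on fixed connected graphs and on bounded-degree expanders of any size, and half efficient on large rings and grids. With persistence, or with a fixed voting time, communication can remove almost all of the advantage of a large jury.

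Three questions remain open. First, our efficiency results concern large thresholds. We do not know whether the efficiency is bounded below by a universal constant over all fixed graphs, drift rates and thresholds. Second, we determined the order of the worst-case loss under interrogation, but under persistence we showed only that the loss is unbounded. Third, with three or more alternatives a vote no longer determines the evidence that the voter takes with her, so the coupled race model of~\cite{SL} requires a different argument.

\begin{thebibliography}{99}

\bibitem{SHW} R.~D. Sorkin, C.~J. Hays, and R.~West, ``Signal-detection analysis of group decision making,'' \emph{Psychological Review}, vol.~108, pp.~183--203, 2001.

\bibitem{SL} V.~Srivastava and N.~E. Leonard, ``Collective decision-making in ideal networks: The speed-accuracy tradeoff,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~1, pp.~121--132, 2014. arXiv:1402.3634.

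\bibitem{PSL} I.~Poulakakis, L.~Scardovi, and N.~E. Leonard, ``Node classification in networks of stochastic evidence accumulators,'' arXiv:1210.4235, 2012.

\bibitem{Bogacz} R.~Bogacz, E.~Brown, J.~Moehlis, P.~Holmes, and J.~D. Cohen, ``The physics of optimal decision making: A formal analysis of models of performance in two-alternative forced-choice tasks,'' \emph{Psychological Review}, vol.~113, pp.~700--765, 2006.

\bibitem{KM} M.~Kimura and J.~Moehlis, ``Group decision-making models for sequential tasks,'' \emph{SIAM Review}, vol.~54, pp.~121--138, 2012.

\bibitem{DCB} S.~H. Dandach, R.~Carli, and F.~Bullo, ``Accuracy and decision time for sequential decision aggregation,'' \emph{Proceedings of the IEEE}, vol.~100, pp.~687--712, 2012.

\bibitem{SK} A.~K. Sahu and S.~Kar, ``Distributed sequential detection for Gaussian shift-in-mean hypothesis testing,'' arXiv:1411.7716, 2014.

\bibitem{LW} S.~Li and X.~Wang, ``Order-2 asymptotic optimality of the fully distributed sequential hypothesis test,'' arXiv:1606.04203, 2016.

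\bibitem{CSMS} M.~Carpentiero, F.~Scala, V.~Matta, and A.~H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.

\bibitem{Ladha} K.~K. Ladha, ``The Condorcet jury theorem, free speech, and correlated votes,'' \emph{American Journal of Political Science}, vol.~36, pp.~617--634, 1992.

\bibitem{Pivato} M.~Pivato, ``Epistemic democracy with correlated voters,'' \emph{Journal of Mathematical Economics}, vol.~72, pp.~51--69, 2017.

\bibitem{BH} R.~Bauer and A.~Haret, ``You all need to hear this: Wisdom of crowds with deliberating jurors,'' arXiv:2610.07104, 2026.

\bibitem{MNT} E.~Mossel, J.~Neeman, and O.~Tamuz, ``Majority dynamics and aggregation of information in social networks,'' \emph{Autonomous Agents and Multi-Agent Systems}, vol.~28, pp.~408--429, 2014.

\bibitem{BdA} D.~Braha and M.~A.~M. de~Aguiar, ``Majority correctness in social networks: From well-mixed electorates to complex networks,'' arXiv:2607.14288, 2026.

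\bibitem{DS} F.~Dietrich and K.~Spiekermann, ``Deliberation and the wisdom of crowds,'' \emph{Economic Theory}, 2025. doi:10.1007/s00199-024-01595-4.

\bibitem{NP} S.~Nitzan and J.~Paroush, ``Optimal decision rules in uncertain dichotomous choice situations,'' \emph{International Economic Review}, vol.~23, pp.~289--297, 1982.

\bibitem{FM} G.~Fellouris and G.~V. Moustakides, ``Decentralized sequential hypothesis testing using asynchronous communication,'' arXiv:0908.4262, 2009.

\bibitem{Hoeffding} W.~Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Annals of Mathematical Statistics}, vol.~27, pp.~713--721, 1956.

\bibitem{Liggett} T.~M. Liggett, \emph{Interacting Particle Systems}. Springer, 1985.

\bibitem{Blackwell} D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Annals of Mathematical Statistics}, vol.~24, pp.~265--272, 1953.

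\bibitem{LLR} M.~R. Leadbetter, G.~Lindgren, and H.~Rootz\'en, \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.

\end{thebibliography}

\end{document}
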